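# Input-Output History Feedback for Nonlinear Encrypted Control Without Observability Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear dynamic controller can run indefinitely on leveled fully homomorphic encryption once its state is replaced by a finite history of inputs and outputs. Known nonlinear extensions require an observable canonical form or a stable observer for the controller. This paper replaces these requirements by a condition on dimensions. Consider a locally Lipschitz plant with $n$ states, $m$ inputs, and $q<m$ exogenous signals, and a continuous controller with $p$ states that keeps the loop bounded under small errors. We prove that a time-invariant polynomial of history data of length $\lfloor (n+2p)/(m-q)\rfloor+1$ satisfies the controller equations to any prescribed accuracy for all time, despite sufficiently small persistent errors. This length is optimal in the worst case among continuous history feedback laws. For $q\ge m$, there is a controller for which no length suffices. For polynomial controllers and semialgebraic plants, a periodic law with less than twice this length has degree bounded independently of the accuracy. With input re-encryption, it runs without bootstrapping at fixed multiplicative depth, using a plaintext modulus polynomial in the inverse accuracy.

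## I. Introduction

Encrypted control lets a cloud server compute control inputs without learning the signals or parameters of a control system. Homomorphic encryption supplies the necessary additions and multiplications. Without bootstrapping, however, a leveled scheme permits only a limited number of successive operations, whereas a dynamic controller updates its state forever.

Teranishi, Sadamoto, and Kogiso [1] resolved this conflict for linear controllers with the *input-output history feedback controller* (IOHFC). It computes each input from finitely many past inputs and outputs. The plant returns a fresh encryption of the applied input, as in [2], so no computed ciphertext is reused. A related construction appears in [3]. The nonlinear case was left open in [1].

### A. Problem of encrypting nonlinear dynamic controller

The unobservable part of a linear controller can be discarded. A nonlinear controller has no such reduction, because its state may be invisible in the control input for a long time and become decisive later. A stored gain $z$ in the law $u=zy$, for example, is invisible while $y=0$.

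Previous studies excluded this behavior. Kim et al. [4] assumed that the controller has an observable canonical form. Hong et al. [5] assumed a stable observer for the controller and truncated its memory, so the history grows with the required accuracy. They named the relaxation of the observer assumption as future work. Jung et al. [6] treated analytic controllers by lifting, but their recursion uses bootstrapping.

Delay embedding theory suggests another approach. Finitely many observations determine the state of a generic system [7], [8], and there are versions for forced systems [9] and noninvertible maps [10]. Observability for all inputs is generic when a system has more outputs than inputs [11]. Ammar and Vivalda [12] proved this in discrete time for invertible dynamics on compact manifolds.

Two obstacles separate these results from an encrypted controller. First, a history law feeds its own errors back. Quantization moves the history off the set of exact histories, and this set may be repelling, as discussed for delay-coordinate predictors in [13]. Second, a continuous reconstruction map need not be a polynomial. Approximating it generally requires a degree, and hence a multiplicative depth, that increases with the accuracy.

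### B. Threat model and control system architecture

We use the architecture of [1]. The plant holds the secret key and sends encrypted measurements to an honest-but-curious cloud. It decrypts the returned input, applies it, and sends back a fresh encryption of that input. No controller state or auxiliary signal is returned to the plant. The time index and the shape of the evaluated circuit are public. This paper concerns which controllers fit this architecture and makes no new cryptographic security claim.

### C. Contribution

For loops that remain bounded under small errors, we establish the following results. Here, $D_L$ measures the degrees of freedom in $L$ consecutive samples of the exogenous signal, and $D_L=qL$ is always a valid choice.

1. If $mL>n+2p+D_L$, every continuous controller for a locally Lipschitz plant has arbitrarily accurate time-invariant polynomial IOHFC representations of length $L$. They tolerate small persistent errors (Theorem 1). The controller need not be observable, stable, invertible, or generic.
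2. If, in addition, the controller is polynomial and the plant is semialgebraic, periodic representations of length $2L-1$ have bounded degree (Theorem 2). The depth and the number of homomorphic operations per step are then bounded independently of the accuracy, as in the linear case (Theorem 3).
3. For freely varying exogenous signals, the inequality in 1) is sharp for every choice of $n,p,m,q$, even among time-varying continuous laws (Theorem 4).

The constructions write the controller state into a small perturbation of the control input. Storing a state in past outputs was used in [14] to simulate recurrent networks with a slowdown. Here every output must also be an accurate control input. Our dimension counts follow the method of [8]. The main additions are the prevention of error accumulation at the optimal length, the fixed-degree construction, and the matching lower bound.

### D. Outline

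Section II describes the setting. Section III presents the nonlinear representation, and Section IV encrypts it. Section V proves optimality of the data length. Section VI gives an example, and Section VII concludes. Proofs are in the Appendix.

## II. Preliminaries

### A. Notation

The maximum norm is denoted by $\|\cdot\|$, the first unit vector by $e_1$, and rounding by $\lfloor\cdot\rceil$. We write $y_{a:b}=(y_a,\dots,y_b)$. For a polynomial map $g(z,y)$, define

$$\nabla g(z,y;\lambda,v)=\frac{g(z+\lambda v,y)-g(z,y)}{\lambda}.$$

This is a polynomial in all its arguments and equals $\partial_zg(z,y)v$ at $\lambda=0$. A map is semialgebraic if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. Polynomial maps, saturations, and their compositions are examples.

### B. Closed-loop system

Consider a plant and a controller

$$x_{t+1}=F(x_t,u_t,w_t),\qquad y_t=H(x_t,w_t), \tag{1}$$

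$$z_{t+1}=f(z_t,y_t),\qquad u_t=h(z_t,y_t), \tag{2}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^\ell$, $z\in\mathbb R^p$, and $w\in\mathbb R^q$, with $n,q\ge0$ and $m,p\ge1$. Throughout, $F,H$ are locally Lipschitz and $f,h$ are continuous. The initial states range over given sets $X_0,Z_0$.

The signal $w$ belongs to a given admissible class. It contains disturbances and references, and the references are included in $y$. Let $\mathcal W_L\subset\mathbb R^{qL}$ be a finite union of subspaces of dimension at most $D_L$ that contains every segment $w_{t:t+L-1}$ of every admissible signal. One can take

- $D_L=qL$ for arbitrary signals;
- $D_L=2q$ for piecewise constant signals whose jumps are at least $L$ steps apart;
- $D_L=0$ if there is no exogenous signal.

An *$\varepsilon$-trajectory* is a sequence $(x_t,z_t,y_t,u_t,w_t)_{t\ge0}$ with $x_0\in X_0$, $z_0\in Z_0$, and admissible $w$ that satisfies each equation of (1) and (2) up to an error of norm at most $\varepsilon$ at every time. Small noise is counted among these errors and does not contribute to $q$.

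**Assumption 1.** There exist $\varepsilon_0,B>0$ such that all signals of all $\varepsilon_0$-trajectories are bounded in norm by $B$.

The bound also applies to finite initial pieces, because they can be continued without errors. We take $\varepsilon\le\min\{\varepsilon_0,1\}$ without loss of generality.

### C. Leveled fully homomorphic encryption

We use a correct leveled scheme with plaintext modulus $T$, such as the BFV scheme [15] employed in [1]. For a given finite family of arithmetic circuits, its parameters can be chosen so that evaluation on fresh ciphertexts decrypts to the circuit value modulo $T$, represented in $(-T/2,T/2]$. No other property is needed.

## III. Nonlinear Input-Output History Feedback Controller

Let $d_t=(y_{t-L:t},u_{t-L:t-1})$ be the history data.

**Definition 1.** An *IOHFC of length $L$* is a law

$$u_t=\begin{cases}\kappa_t(z_0,y_{0:t},u_{0:t-1}),&t<L,\\ \kappa_t(d_t),&t\ge L,\end{cases} \tag{3}$$

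with continuous maps $\kappa_t$. It is *polynomial* if all $\kappa_t$ are polynomials. It is *time-invariant* or *periodic* if the sequence $(\kappa_t)_{t\ge L}$ is constant or periodic, respectively.

The first line of (3) fills the history queue, as in [5].

**Definition 2.** A *$\nu$-run* is a sequence with $x_0\in X_0$, $z_0\in Z_0$, and admissible $w$ that satisfies (1) and (3) up to errors of norm at most $\nu$. An IOHFC is an *$\varepsilon$-representation of (2) with tolerance $\nu$* if every $\nu$-run can be completed to an $\varepsilon$-trajectory by choosing $z_1,z_2,\dots$.

Thus every guarantee that the original loop has under errors of size $\varepsilon$ passes to the IOHFC over the infinite horizon.

**Theorem 1.** Suppose Assumption 1 holds and

$$mL>n+2p+D_L. \tag{4}$$

For every $\varepsilon>0$, there is a time-invariant polynomial IOHFC of length $L$ that is an $\varepsilon$-representation of (2) with some tolerance $\nu>0$. In particular, if $q<m$, one can take

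$$L=L^\star:=\left\lfloor\frac{n+2p}{m-q}\right\rfloor+1. \tag{5}$$

*Proof.* See Appendix B.

The construction first approximates $f,h$ by polynomials and then adds small affine terms of period $2L$:

$$f_k(z,y)=f(z,y)+\Lambda_kz,\qquad h_k(z,y)=h(z,y)+\Theta_kz+c_k. \tag{6}$$

The *phase* $k$ is taken modulo $2L$, and the modified controller uses phase $t$ at time $t$. Let $\theta$ collect all entries of $\Lambda_k,\Theta_k,c_k$.

Let $\mathcal O_k(z,Y)$ be the sequence of control inputs that (6) produces from state $z$ and phase $k$ when it receives the finite sequence $Y$. We call $(k,z,Y)$ *regular* if $\partial_z\mathcal O_k(z,Y)$ has rank $p$ and $\mathcal O_k(z',Y)\ne\mathcal O_k(z,Y)$ for all $z'\ne z$.

An *exact window of phase $i$* is a solution $(x_s,z_s,y_s,u_s,w_s)_{0\le s<L}$ of (1) with the modified controller, using phase $i+s$ at step $s$. Its initial states are arbitrary, and $w_{0:L-1}\in\mathcal W_L$.

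**Lemma 1.** Suppose $f,h$ are polynomials and (4) holds. For almost every $\theta$, every exact window of every phase $i$ has the following properties.

(a) $u_{0:L-1}\ne\mathcal O_j(z',y_{0:L-1})$ for all $z'$ and all phases $j\ne i$.

(b) The triple $(i+a,z_a,y_{a:L-1})$ is regular for some $a\in\{0,\dots,L-1\}$.

*Proof.* See Appendix A.

Property (a) removes the need for a clock. Property (b) concerns a suffix of the window because distinct states can merge under $f$.

Lemma 1 alone does not prevent errors from accumulating. For that purpose, the proof of Theorem 1 fits an exact controller trajectory to a regular suffix and extends it by one step. Older samples are allowed larger residuals, so each shift of the queue creates room for new errors.

**Remark 1.** For piecewise constant references with sufficiently separated jumps, (4) becomes $mL>n+2p+2q$. No relation between $m$, $\ell$, and $q$ is then required, so single-input loops are covered.

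## IV. Encrypting Nonlinear IOHFC

### A. Representation of fixed degree

The degree in Theorem 1 may grow as $\varepsilon$ decreases. For algebraic systems, this growth can be avoided by using the public time index.

**Theorem 2.** Suppose Assumption 1 holds, $F,H$ are semialgebraic, $f,h$ are polynomials, and $mN>n+2p+D_N$. There are constants $K,b,\varepsilon_1>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_1)$, the controller (2) has an $\varepsilon$-representation with tolerance $\varepsilon^b$ by an $N$-periodic polynomial IOHFC of length $2N-1$. Its degree is at most $K$, and its coefficients are at most $\varepsilon^{-b}$ in magnitude.

*Proof.* See Appendix D.

To describe this IOHFC, let $\phi_j(\zeta,Y)$ be the state of (2) after $j$ steps from $\zeta$ under $Y=y_{0:N-1}$. Let $G_0(\zeta,Y)\in\mathbb R^{mN}$ be the corresponding control inputs. Fix an integer $E\ge2$ larger than the degree of $G_0$ in $\zeta$. For $\vartheta=(\mu,c,\Theta)$, put

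$$G_\vartheta(\zeta,Y)=G_0(\zeta,Y)+c+\Theta\zeta+\mu\,(\zeta_1^E,\dots,\zeta_p^E,0,\dots,0)^\top. \tag{7}$$

The last term allows a polynomial inverse to be constructed, which injectivity alone would not guarantee.

Consider all pairs $(Y,U)=(y_{0:N-1},u_{0:N-1})$ generated by (1) from arbitrary initial states, arbitrary inputs, and $w_{0:N-1}\in\mathcal W_N$. Let $\mathcal B\subset\mathbb C^{(\ell+m)N}$ be the smallest algebraic set containing them, and let $I(\mathcal B)$ be its ideal.

**Lemma 2.** Under the assumptions of Theorem 2, there exist a nonzero polynomial $g(\vartheta)$ and a polynomial map $\Psi(\vartheta,Y,U)$ such that every entry of

$$g(\vartheta)\zeta-\Psi(\vartheta,Y,U)$$

belongs to the ideal of $\mathbb C[\vartheta,Y,U,\zeta]$ generated by $I(\mathcal B)$ and the entries of $U-G_\vartheta(\zeta,Y)$.

*Proof.* See Appendix C.

For real $\vartheta$ with $g(\vartheta)\ne0$, the real polynomial $\psi_\vartheta=\operatorname{Re}(\Psi(\vartheta,\cdot)/g(\vartheta))$ therefore recovers $\zeta$ exactly from error-free data. Its degree stays bounded as $\vartheta\to0$.

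Divide time into blocks of length $N$, and let $Y_k,U_k$ be the signals in block $k$. The IOHFC is

$$U_k=G_\vartheta(\zeta^{(k)},Y_k),\qquad \zeta^{(0)}=z_0,\qquad \zeta^{(k+1)}=\phi_N\big(\psi_\vartheta(Y_k,U_k),Y_k\big). \tag{8}$$

Each input in $U_k$ depends only on measurements already received. For $k\ge1$, the vector $\zeta^{(k)}$ is a polynomial of the preceding block's data and does not involve $\zeta^{(k-1)}$. Hence (8) has the form (3), with length $2N-1$ and period $N$.

**Remark 2.** Apart from Assumption 1, the plant model enters the proofs only through its possible windows. If $\ell<m$, we may allow all windows by using the model $y=w$ for this purpose. Both theorems then hold with the dimension condition replaced by $(m-\ell)L>2p$ or $(m-\ell)N>2p$, respectively. In that case the plant need not be semialgebraic.

### B. Encrypted IOHFC with input re-encryption

Take an IOHFC from Theorem 1 or 2 with degree at most $K$. Write $\kappa_t=\sum_M k_{t,M}M$, where $M$ runs over the monomials in its arguments. Only finitely many different coefficient lists occur. Let $\Delta\in(0,1]$ be a sensitivity.

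**Algorithm 1.** The designer encrypts $\lfloor z_0/\Delta\rceil$ and the coefficients $\bar k_{t,M}=\lfloor k_{t,M}/\Delta^{K+1-\deg M}\rceil$. The following steps are performed at each time $t$.

1. The sensor rounds its measurement to $y_t\in\Delta\mathbb Z^\ell$ and encrypts $y_t/\Delta$.
2. The cloud evaluates $S_t=\sum_M\bar k_{t,M}M$ on the encrypted integer data.
3. The plant decrypts $S_t$ and applies $u_t=\Delta\lfloor\Delta^KS_t\rceil$.
4. The plant encrypts $u_t/\Delta$, and the cloud updates its queue.

**Theorem 3.** Consider an IOHFC from Theorem 1 or 2 with tolerance $\nu$, and allow additive process and measurement noise of norm at most $\nu/2$. There is $\Delta>0$ such that, for every $T>2(B+1)\Delta^{-K-1}$, Algorithm 1 operates forever without overflow at multiplicative depth at most $\lceil\log_2(K+1)\rceil$. Every resulting run can be completed to an $\varepsilon$-trajectory.

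In the setting of Theorem 2, the depth and the number of homomorphic operations per step are bounded independently of $\varepsilon$, and one can take $\log T=O(\log(1/\varepsilon))$.

*Proof.* See Appendix E.

**Remark 3.** Suppose every $\varepsilon$-trajectory stays within $\gamma(\varepsilon)$ of the error-free trajectory with the same $x_0,z_0,w$. Robustness hypotheses of this kind are used in [5], [6]. Then Theorem 3 bounds the difference between the encrypted and original loops by $\gamma(\varepsilon)$ for all time.

## V. Analysis of Data Length

This section shows that neither the length (5) nor the condition $q<m$ can be improved in general for freely varying signals. The statements allow time-varying IOHFCs and exact arithmetic.

**Theorem 4.** Let every sequence in $[-1,1]^q$ be admissible.

(i) For all $n,q\ge0$ and $m,p,L\ge1$ with $mL\le n+2p+qL$, there are a stable linear plant and a polynomial controller of these dimensions that satisfy Assumption 1 and have no $\varepsilon$-representation of length $L$ for sufficiently small $\varepsilon$, even with tolerance zero.

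(ii) Let $q\ge m$, and consider

$$y_t=w_t,\qquad z_{t+1}=\tfrac12(3z_t-z_t^3),\qquad u_t=z_t\,y_t',\qquad Z_0=\{-1,1\}, \tag{9}$$

where $y_t'$ consists of the first $m$ entries of $y_t$. This system satisfies Assumption 1. Every IOHFC, of any length, has an error-free run whose input differs from that of (9) by at least $1$ at some time.

*Proof.* See Appendix F.

Consequently, $L^\star$ is the least length that serves all systems of the given dimensions when $q<m$. In (ii), no continuous history law has a smaller worst-case error than $u_t=0$.

**Remark 4.** As in [1], the representation is defined over the reals before a quantizer is chosen. Theorem 4 does not apply to a law designed for one fixed quantizer, which could keep a finite state in the low-order digits of $u$ and extract those digits later.

## VI. Illustrative Example

Consider (9) with $m=q=1$. A freely varying $w$ rules out accurate representation. If $w\in[-1,1]$ is constant, Theorem 1 applies, and an explicit law of length two is available.

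Start the queue with $u_t=y_t$ when $z_0=1$, and with $u_t=-y_t+\varepsilon(-1)^t$ when $z_0=-1$. For $t\ge2$, use

$$s_t=\frac{u_{t-1}-u_{t-2}}{2\varepsilon},\qquad u_t=\big(1-2\rho(s_t)^2\big)y_t-\varepsilon\rho(s_t). \tag{10}$$

In the first case $s_t=0$, and in the second $s_t=(-1)^{t-1}$. Any $\rho$ fixing $0,\pm1$ therefore continues both patterns exactly.

The choice $\rho(s)=s$ is unstable. Its linearization about the second pattern is

$$\tilde u_t=-\Big(\frac12+\frac{2ws_t}{\varepsilon}\Big)(\tilde u_{t-1}-\tilde u_{t-2}).$$

The two-step transition matrix has determinant $1/4-4w^2/\varepsilon^2$, whose magnitude exceeds one for $|w|\ge\varepsilon$. An exact history representation can thus be unstable even though the original controller is locally stable.

Now take $\rho(s)=(5s^3-3s^5)/2$, whose derivative vanishes at $0,\pm1$. While the deviations of a $\nu$-run from either pattern are at most $\varepsilon$, they satisfy

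$$|\tilde u_t|\le2\nu+C\varepsilon^{-2}\max\{|\tilde u_{t-1}|,|\tilde u_{t-2}|\}^2$$

with an absolute constant $C\ge1$. Hence $|\tilde u_t|\le3\nu$ for all $t$ if $\nu\le\varepsilon^2/(9C)$. This law has degree $11$ for every $\varepsilon$.

## VII. Conclusion

This paper extended the IOHFC representation to continuous nonlinear controllers whose loops remain bounded under small errors. Observability assumptions were replaced by the dimension condition (4), which is sharp in the worst case for freely varying exogenous signals. For polynomial controllers and semialgebraic plants satisfying this condition, the encrypted controller has fixed multiplicative depth.

These are existence results. The degree can be large and the tolerance very small, and we do not claim real-time performance. It remains open whether the optimal length and a bounded degree can be attained simultaneously.

## Appendix

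### A. Proof of Lemma 1

A locally Lipschitz image of an open subset of $\mathbb R^k$ has measure zero in a space of dimension greater than $k$. We cover the exceptional parameters by finitely many such images. Fix the phase $i$ and a subspace in $\mathcal W_L$ containing $w_{0:L-1}$.

*Property (a).* Suppose it fails for $j\ne i$, and let $z'_s$ be the states of the second controller. For $0\le s<L$,

$$c_{i+s}-c_{j+s}=h(z'_s,y_s)+\Theta_{j+s}z'_s-h(z_s,y_s)-\Theta_{i+s}z_s. \tag{11}$$

Write $\{i,j\}=\{k,k'\}$ so that $(k'-k)\bmod 2L\in\{L,\dots,2L-1\}$. Then $k+s\not\equiv k'+s'$ whenever $0\le s'\le s<L$.

Solve the equations (11) successively for $c_k,\dots,c_{k+L-1}$. Through the plant, the right-hand side at step $s$ involves only the offsets $c_{i+s'}$ with $s'<s$. By the choice of $k$, each of these offsets, and also $c_{k'+s}$, is either outside the list being solved for or already determined.

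Thus $\theta$ is a locally Lipschitz function of $x_0,z_0,z'_0,w_{0:L-1}$ and its remaining entries. By (4), the number of these variables is at most

$$n+2p+D_L+\dim\theta-mL<\dim\theta.$$

*Property (b).* If $(i+a,z_a,y_{a:L-1})$ is not regular, there are $\lambda\in\mathbb R$ and a vector $v_a$ with one entry equal to $1$ such that, for $a\le s<L$,

$$0=\nabla h(z_s,y_s;\lambda,v_s)+\Theta_{i+s}v_s,\qquad v_{s+1}=\nabla f(z_s,y_s;\lambda,v_s)+\Lambda_{i+s}v_s. \tag{12}$$

Here $\lambda\ne0$ describes a second state $z_a+\lambda v_a$, and $\lambda=0$ describes a kernel vector of the Jacobian. The pair $(\lambda,v_a)$ has $p$ free entries.

Suppose no $a$ gives a regular triple. Start with a pair for $a=0$. If $v_s$ first vanishes at some $s<L$, restart with a pair for $a=s$, and repeat. This partitions $\{0,\dots,L-1\}$ into $J$ intervals with $v_s\ne0$ throughout. At the last step of each of the first $J-1$ intervals, the right-hand side of the second equation in (12) is zero.

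Fix the partition, the normalized entries, and the position of a nonzero entry of each $v_s$. There are finitely many choices. At step $s$, the first equation in (12) determines the corresponding column of $\Theta_{i+s}$. At each of the $J-1$ terminal steps, the second also determines a column of $\Lambda_{i+s}$. We can then compute $u_s$ and the next states and proceed, because the $L$ phases are distinct.

Hence $\theta$ is a locally Lipschitz function of $x_0,z_0,w_{0:L-1}$, the $J$ pairs, and its remaining entries, on the open set where the selected entries of $v_s$ are nonzero. The number of variables is at most

$$n+p+D_L+Jp+\dim\theta-mL-(J-1)p<\dim\theta.\qquad\blacksquare$$

### B. Proof of Theorem 1

*Step 1: Modification.* Approximate $f,h$ by polynomials on $\{\|z\|,\|y\|\le B\}$. Fix $\theta$ as in Lemma 1, so small that all $f_k,h_k$ are within $\varepsilon/2$ of the original maps on this set.

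Suppose a sequence with $x_0\in X_0$, $z_0\in Z_0$, and admissible $w$ satisfies the modified loop equations up to $\varepsilon/2$. Induction on time and Assumption 1 show that it is an $\varepsilon$-trajectory bounded by $B$. The same holds for initial pieces.

*Step 2: Uniform margins.* Let $R=B+L$, and define

$$\sigma_k(z,Y)=\min\{\|\nabla\mathcal O_k(z,Y;\lambda,v)\|:\ \|v\|=1,\ 0\le\lambda\le2R\}.$$

This function is Lipschitz on bounded sets and positive at regular triples. It does not decrease when samples are appended to $Y$. For $\|z\|,\|z'\|\le R$,

$$\sigma_k(z,Y)\|z'-z\|\le\|\mathcal O_k(z',Y)-\mathcal O_k(z,Y)\|. \tag{13}$$

Define an *$\alpha$-window* like an exact window, except that the equations may have errors up to $\alpha$ and all signals must be bounded by $R$. There are $\alpha,\delta>0$ with the following properties.

- (P1) Two $\alpha$-windows whose samples $(y_{0:L-1},u_{0:L-1})$ are within $\alpha$ of each other have the same phase.
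- (P2) Every $\alpha$-window of phase $i$ has an index $a$ with $\sigma_{i+a}(z_a,y_{a:L-1})\ge L\delta$.

Otherwise, let $\alpha,\delta\to0$ and take a convergent subsequence of counterexamples with fixed phases. The limit contradicts Lemma 1.

Below, $\eta>0$ is sufficiently small and $\nu=\eta^2$. Constants in $O(\cdot)$ depend only on the quantities fixed so far.

*Step 3: Construction.* A *fit* of data $d=(y_{0:L},u_{0:L-1})$ in phase $i$ consists of a start $a\in\{0,\dots,L-1\}$ and states $\zeta_a,\dots,\zeta_L$ with $\zeta_{s+1}=f_{i+s}(\zeta_s,y_s)$ such that

- (F1) $\|\zeta_s\|\le B+L-s$ for $a\le s\le L$;
- (F2) $\|u_s-h_{i+s}(\zeta_s,y_s)\|\le(L-s)\eta$ for $a\le s<L$;
- (F3) $\sigma_{i+a}(\zeta_a,y_{a:L-1})\ge(a+1)\delta$.

Its *prediction* is $h_{i+L}(\zeta_L,y_L)$.

Let $\mathcal D_i$ consist of the data bounded by $B$ that have a fit in phase $i$ and whose samples $(y_{0:L-1},u_{0:L-1})$ belong to an $\alpha$-window of phase $i$. Put $\mathcal D=\bigcup_i\mathcal D_i$.

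Choose finitely many points $d^j\in\mathcal D$, $j\ge1$, such that every point of $\mathcal D$ is within $\nu$ of one of them. For each, fix a fit $(\zeta^j_s)$ in its phase, with prediction $\pi^j$. We combine the predictions by a partition of unity, a device familiar from feedback design [16]:

$$\chi_j(d)=\frac{\max\{0,2\nu-\|d-d^j\|\}}{\sum_{j'}\max\{0,2\nu-\|d-d^{j'}\|\}}.$$

These functions are continuous on the compact closure of $\mathcal D$. By the Stone–Weierstrass theorem, some polynomial $\kappa$ is within $\nu$ of $\sum_j\chi_j\pi^j$ there. Set $\kappa_t=\kappa$ for $t\ge L$. For $t<L$, let $\kappa_t$ be the output of the modified controller started at $z_0$, which is a polynomial in $z_0,y_{0:t}$.

*Step 4: Induction statement.* Consider any $\nu$-run. We prove the following for all $t\ge L$, with a constant $C_0\ge1$ determined in Step 5.

> There are states $z_0,\dots,z_t$ satisfying the modified controller equations up to $C_0\eta$ at all times before $t$, and $d_t$ has a fit in phase $t-L$ whose last state is $z_t$.

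Previously chosen states will never be changed. We require $\max\{C_0,L,2\}\eta\le\min\{\alpha,\varepsilon/2\}$. By Step 1, the statement then implies boundedness by $B$ up to and including $y_t$, and hence $d_t\in\mathcal D_{t-L}$.

For $t=L$, use the exact state recursion of the modified controller. The input errors are at most $\nu\le\eta$. The first $L$ steps form an $\alpha$-window, and (P2) supplies a fit.

*Step 5: Averaging the fits.* Assume the statement at time $t$. Put $i=t-L$, and index the current window by $s=0,\dots,L$, so that $u_L$ is the newly applied input.

Consider the indices $j$ with $\chi_j=\chi_j(d_t)>0$. Their data are within $2\nu$ of $d_t$, so their phase is $i$ by (P1). Include the existing fit of $d_t$ as an additional member $j=0$ with weight $\chi_0=0$. Let $a$ be the largest start among these fits, attained by member $j^*$.

By (F2), every member satisfies

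$$\|\mathcal O_{i+a}(\zeta_a^j,y_{a:L-1})-u_{a:L-1}\|\le L\eta+O(\nu).$$

By (F3),

$$\sigma_{i+a}(\zeta_a^{j^*},y_{a:L-1})\ge(a+1)\delta-O(\nu)\ge\delta/2.$$

Inequality (13) now shows that all $\zeta^j_a$ are within $O(\eta)$ of each other. Define

$$\bar\zeta_a=\sum_j\chi_j\zeta_a^j,\qquad \bar\zeta_{s+1}=f_{i+s}(\bar\zeta_s,y_s)\quad(a\le s\le L).$$

Expand the finitely many polynomial iterates about $\bar\zeta_a$. The first-order terms cancel in the weighted average, and replacing the measurements $y^j$ of $d^j$ by $y$ costs $O(\nu)$. Therefore, for $a\le s\le L$,

$$\bar\zeta_s=\sum_j\chi_j\zeta^j_s+O(\eta^2),\qquad h_{i+s}(\bar\zeta_s,y_s)=\sum_j\chi_jh_{i+s}(\zeta^j_s,y^j_s)+O(\eta^2).$$

The constants do not depend on the number of members. We also have $u_s=\sum_j\chi_ju^j_s+O(\nu)$ for $s<L$, and $u_L=\sum_j\chi_j\pi^j+O(\nu)$. For small $\eta$, (F1) and (F2) thus give

$$\|\bar\zeta_s\|\le B+L+1-s,\qquad \|u_s-h_{i+s}(\bar\zeta_s,y_s)\|\le(L+1-s)\eta\qquad(a\le s\le L). \tag{14}$$

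Since the existing fit is a member, $\bar\zeta_L=z_t+O(\eta)$. Set $z_{t+1}=\bar\zeta_{L+1}$. Both modified controller equations at time $t$ then have errors $O(\eta)$. This estimate does not involve $C_0$, so we can take $C_0$ to be its constant, increased to $1$ if necessary. Step 1 gives $\|u_L\|,\|z_{t+1}\|\le B$.

*Step 6: Shifting the window.* After the indices are decreased by one, (14) and $\|z_{t+1}\|\le B$ give (F1) and (F2) for $d_{t+1}$. It remains to check (F3).

If $a\ge1$, then

$$\sigma_{i+a}(\bar\zeta_a,y_{a:L})\ge(a+1)\delta-O(\eta)\ge a\delta,$$

which is (F3) for the new start $a-1$.

If $a=0$, the states $\bar\zeta_1,\dots,\bar\zeta_L$ and the actual plant signals form an $\alpha$-window of phase $i+1$ by (14). Property (P2) supplies a start satisfying (F3).

The induction is complete. By Step 1, the states $z_t$ complete the run to an $\varepsilon$-trajectory. $\blacksquare$

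### C. Proof of Lemma 2

A semialgebraic map does not increase dimension, and a semialgebraic set has the same dimension as its Zariski closure [17, Sec. 2.8]. Complexification preserves this dimension. Hence

$$\dim_{\mathbb C}\mathcal B\le n+D_N+mN.$$

Call a complex parameter $\vartheta$ *bad* if, for some $(Y,U)\in\mathcal B$, the equation $G_\vartheta(\zeta,Y)=U$ has two distinct complex solutions or a solution at which the Jacobian has rank less than $p$. In either case,

$$G_\vartheta(\zeta,Y)=U,\qquad\nabla G_\vartheta(\zeta,Y;\lambda,v)=0$$

for some $\zeta,\lambda,v$, where one entry of $v$ equals $1$.

The second equation determines one column of $\Theta$ polynomially, and the first then determines $c$. The bad parameters therefore lie in finitely many polynomial images of algebraic sets of dimension at most

$$\dim\mathcal B+2p+1+mN(p-1)<1+mN(p+1)=\dim\vartheta.$$

Thus some nonzero polynomial $g_0(\vartheta)$ vanishes at all bad parameters. Multiplying by $\mu$, we may assume that $\mu$ divides $g_0$. Define

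$$\mathcal R=\mathbb C[\vartheta,Y,U,1/g_0]/(I(\mathcal B)),\qquad \mathcal S=\mathcal R[\zeta]/(U-G_\vartheta(\zeta,Y)).$$

Since $\mu$ is invertible in $\mathcal R$, the first $p$ relations express each $\zeta_i^E$ by terms of total degree less than $E$ in $\zeta$. By induction on the total degree, the monomials with all exponents less than $E$ generate $\mathcal S$ as an $\mathcal R$-module. Hence the cokernel $\mathcal M$ of $\mathcal R\to\mathcal S$ is finitely generated.

By the Nullstellensatz, a maximal ideal $\mathfrak m$ of $\mathcal R$ corresponds to a point $(\vartheta,Y,U)$ with $g_0(\vartheta)\ne0$ and $(Y,U)\in\mathcal B$. At this point,

$$\mathcal S/\mathfrak m\mathcal S=\mathbb C[\zeta]/(U-G_\vartheta(\zeta,Y)).$$

If the equations have no solution, this algebra is zero. Otherwise, they have exactly one solution, and its Jacobian has rank $p$. The algebra is then finite-dimensional and local, and its maximal ideal $\mathfrak n$ satisfies $\mathfrak n/\mathfrak n^2=0$. Thus $\mathfrak n=0$, and the algebra is $\mathbb C$.

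In both cases $\mathcal M/\mathfrak m\mathcal M=0$. By Nakayama's lemma, a finitely generated module with this property at every maximal ideal is zero. Therefore every $\zeta_i$ lies in the image of $\mathcal R$. Clearing denominators proves the claim, with $g$ a power of $g_0$. $\blacksquare$

### D. Proof of Theorem 2

Choose a real $\vartheta^*$ with $g(\vartheta^*)\ne0$, so small that $\|G_{\vartheta^*}-G_0\|\le1/2$ for $\|\zeta\|\le B$. Put $\vartheta=\varepsilon\vartheta^*$.

The polynomial $\varepsilon\mapsto g(\varepsilon\vartheta^*)$ is nonzero. Hence $|g(\vartheta)|\ge\varepsilon^{b_0}$ for some $b_0$ and all small $\varepsilon>0$. The maps in (8) therefore have bounded degree, and their coefficients are bounded by a fixed power of $1/\varepsilon$.

Given a $\nu$-run with $\nu\le\varepsilon/2$, set

$$z_{kN+j}=\phi_j(\zeta^{(k)},Y_k),\qquad0\le j<N.$$

Suppose the sequence up to $z_{kN}$ is an initial piece of an $\varepsilon$-trajectory, as holds for $k=0$. Then $\|\zeta^{(k)}\|\le B$. Inside block $k$, the state equation of (2) is exact, and its output equation has error at most $\varepsilon/2+\nu\le\varepsilon$. All signals in the block are thus bounded by $B$.

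Run (1) without errors from $x_{kN}$, using the same inputs and exogenous signal. Local Lipschitz continuity shows that $(Y_k,U_k)$ is within $O(\nu)$ of $\mathcal B$. Consequently, a fixed finite set of generators of $I(\mathcal B)$ takes values $O(\nu)$ there. Also, $U_k-G_\vartheta(\zeta^{(k)},Y_k)=O(\nu)$.

Evaluating the identity of Lemma 2 at these bounded arguments gives

$$\|\psi_\vartheta(Y_k,U_k)-\zeta^{(k)}\|=O(\varepsilon^{-b_0}\nu),$$

with a constant independent of $k$ and $\varepsilon$.

Take $\nu=\varepsilon^b$, with $b\ge b_0+2$ large enough for the coefficient bound as well. The error in the state equation at the end of the block is

$$\|\zeta^{(k+1)}-\phi_N(\zeta^{(k)},Y_k)\|=O(\varepsilon^2),$$

which is at most $\varepsilon$ for small $\varepsilon$. This completes the induction on $k$. $\blacksquare$

### E. Proof of Theorem 3

Let $A$ bound the coefficients, and take $\Delta\le\nu$. Suppose the signals up to $y_t$ form an initial piece of a $\nu$-run. This piece can be continued, so it is bounded by $B$.

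Let $S_t$ denote the integer sum before reduction modulo $T$. Each rescaled coefficient has error at most $\Delta/2$, and rounding $z_0$ changes each monomial by $O(\Delta)$. Therefore

$$\|\Delta^{K+1}S_t-\kappa_t\|\le C(1+A)\Delta,$$

where $\kappa_t$ is evaluated as in (3), and $C$ depends only on $K$, $B$, the length, and the dimensions.

Choose $\Delta$ so that $C(1+A)\Delta+\Delta/2\le\nu$. Then $\Delta\lfloor\Delta^KS_t\rceil$ extends the $\nu$-run and is bounded by $B$. Hence

$$\|S_t\|\le(B+1)\Delta^{-K-1}<T/2,$$

so decryption returns $S_t$ itself. The next measurement has total error at most $\nu/2+\Delta/2\le\nu$, and the induction continues.

Each term of $S_t$ is a product of at most $K+1$ fresh ciphertexts, which gives the depth bound. In Theorem 2, $K$ and the number of monomials are bounded, $A\le\varepsilon^{-b}$, and $\nu=\varepsilon^b$. Thus $\Delta$ can be a constant multiple of $\varepsilon^{2b}$, which gives the bound on $T$. $\blacksquare$

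### F. Proof of Theorem 4

Suppose a continuous map $\Gamma:[-1,1]^k\to\mathbb R^k$ satisfies $\|\Gamma(\xi)-\xi\|\le1$. Then it has a zero, by Brouwer's theorem applied to $\xi\mapsto\xi-\Gamma(\xi)$.

*Part (i).* Take

$$x_{t+1}=x_t/2,\qquad y_t=(x_t,w_t),\qquad z_{t+1}=z_t/2.$$

Let $X_0=[-1,1]^n$ and $Z_0=Z^+\cup Z^-$, where $Z^\pm=\pm4e_1+[-1,1]^p$. Assumption 1 holds for every polynomial $h$.

We compare two runs with the same $x_0,w$ and with $z_0=\pm4e_1+\zeta^\pm$. To each pair $(t,j)$ with $0\le t<L$ and $1\le j\le m$, assign a different scalar coordinate $\xi_{t,j}$, taken from $w_t$ or from $(x_0,\zeta^+,\zeta^-)$. This is possible because $\max\{m-q,0\}L\le n+2p$.

The boxes $2^{-t}Z^\pm$, $0\le t\le L$, are pairwise disjoint. On their products with $\{\|y\|\le1\}$, define $h^0$ as follows.

- For $t<L$, if $\xi_{t,j}$ is a coordinate of $\zeta^-$, let $h^0_j=0$ on $2^{-t}Z^+$ and $h^0_j=-\xi_{t,j}$ on $2^{-t}Z^-$.
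- For the other pairs with $t<L$, let $h^0_j=\xi_{t,j}$ on $2^{-t}Z^+$ and $h^0_j=0$ on $2^{-t}Z^-$.
- On $2^{-L}Z^\pm$, let $h^0=\pm e_1$.

Each expression is affine in $(z_t,y_t)$, since $x_0=2^tx_t$ and $z_0=2^tz_t$. Let $h$ be a polynomial within $1/4$ of $h^0$ on this compact set.

Suppose an IOHFC reproduces the input within $1/4$ up to time $L$ in all error-free runs. Set the unassigned coordinates to zero. Let $\Gamma(\xi)=u^+_{0:L-1}-u^-_{0:L-1}$ be the difference between its inputs in the two runs. This map is continuous and satisfies $\|\Gamma(\xi)-\xi\|\le1$.

At a zero of $\Gamma$, both runs have the same data $d_L$ and hence the same $u_L$. But this input must be within $1/2$ of both $e_1$ and $-e_1$, which is impossible.

On the horizon $[0,L]$, all $\varepsilon$-trajectories approach the corresponding error-free trajectories uniformly as $\varepsilon\to0$. Therefore no $\varepsilon$-representation exists for small $\varepsilon$.

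*Part (ii).* The state map in (9) fixes $\pm1$ and has zero derivative there, so Assumption 1 holds. The error-free inputs are $\pm y'_t$.

Suppose an IOHFC of length $L$ always has input error less than $1$. Let $\xi=y'_{0:L-1}$, set $y'_L=e_1$, and set all other entries of $w$ to zero. For the runs with $z_0=\pm1$, the map

$$\Gamma(\xi)=\tfrac12\big(u^+_{0:L-1}-u^-_{0:L-1}\big)$$

satisfies $\|\Gamma(\xi)-\xi\|\le1$. At a zero, the two runs have a common $u_L$ at distance less than $1$ from both $e_1$ and $-e_1$. This is a contradiction. $\blacksquare$
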